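Claude

*Autonomous unpublished manuscript*

UDC 517.97

MATHEMATICS

# THE EXACT CLASS OF SOLUTIONS OF ONE-DIMENSIONAL VARIATIONAL PROBLEMS WITH A CONTINUOUS STRICTLY CONVEX INTEGRAND

**Abstract.** Polyak proved that, under continuous bounds $a(t)\le u(t)\le b(t)$, the derivative $u=x'$ of a minimizer is continuous if the integrand is strictly convex in $u$ and continuously differentiable in $x,u$. We find exactly what remains when the integrand is only continuous and strictly convex in $u$. The possible solutions are then the admissible functions of vanishing mean oscillation, and $x$ can be nondifferentiable at all points of any prescribed null set. Without constraints, they are the integrable functions whose mean oscillation tends to zero along short intervals on which their mean stays bounded. We also describe all solutions for the integrands $|u|^2+V(x,t)$ with $V$ Hölder in $x$. Finally, for multiple integrals with $p$-growth, every Lipschitz almost minimizer (up to the boundary) becomes an exact minimizer when a suitable continuous potential is added.

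---

Except in the last theorem, the integrands $F(x,u,t)$, where $x,u\in R^m$ and $0\le t\le T$, are real, continuous, and convex in $u$. We minimize

$$f(u)=\int_0^T F(x,u,t)\,dt,\qquad x(t)=x(0)+\int_0^t u(s)\,ds,$$

over $u\in L_1$, with $x(0)$ and $x(T)$ fixed. Since $F\ge -C(1+|u|)$ for bounded $x$, the integral is defined in $(-\infty,+\infty]$. A **solution** is a minimizer with finite value. The trajectory of $u^*$ is denoted by $x^*$. There are no further constraints unless we say that $m=1$ and

$$a(t)\le u(t)\le b(t)\quad\text{almost everywhere},\qquad a,b\ \text{continuous}.\tag{1}$$

Polyak showed that a feasible problem with constraint (1) has a solution ([1], Theorem 8). He also showed that every solution is continuous if $F$ is strictly convex in $u$ and continuously differentiable in $x$ and $u$ ([1], Theorem 9). We ask how much of the second theorem survives without differentiability.

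For an interval $I\subset[0,T]$ put

$$u_I=\frac1{|I|}\int_Iu\,dt,\qquad \operatorname{osc}_Iu=\frac1{|I|}\int_I|u-u_I|\,dt .$$

A function $u\in L_1$ has **vanishing mean oscillation** ($u\in VMO$, see [2]) if $\operatorname{osc}_{I_k}u\to0$ whenever $|I_k|\to0$. We call $u$ **flat at finite slopes** if this holds for those sequences along which $u_{I_k}$ is bounded. For bounded $u$ the two notions coincide. The function $t^{-1/2}$ has the second property but not the first.

**Theorem 1.** *If $F$ is strictly convex in $u$, then every solution is flat at finite slopes. The same is true under constraint (1).*

**Proof.** Let $u^*$ be a solution, let $|I_k|\to0$, and let $u^*_{I_k}$ be bounded. It suffices to treat subsequences along which $I_k$ tends to a point $t_0$ and $u^*_{I_k}\to v$. Put $x_0=x^*(t_0)$.

Replace $u^*$ on $I_k$ by a function $w_k$ with the same integral. Without constraints take $w_k=u^*_{I_k}$. Under (1) take $w_k=(1-\lambda_k)a+\lambda_kb$ with a suitable $\lambda_k\in[0,1]$. In both cases $\sup_{I_k}|w_k-v|\to0$. Let $z$ be a subgradient of $F(x_0,\cdot,t_0)$ at $v$, and put

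$$\Phi(x,u,t)=F(x,u,t)-F(x_0,v,t_0)-(z,u-v).$$

The minimality of $u^*$ gives

$$\varlimsup_{k\to\infty}\frac1{|I_k|}\int_{I_k}\Phi(x^*,u^*,t)\,dt\le0.\tag{2}$$

Fix $\varepsilon>0$. By strict convexity, $\Phi(x_0,u,t_0)\ge3\kappa$ on the sphere $|u-v|=\varepsilon$ for some $\kappa>0$. For $(x,t)$ near $(x_0,t_0)$ we therefore have $\Phi\ge2\kappa$ on this sphere, $\Phi\ge-\kappa$ inside it, and $|\Phi|\le\kappa$ at its centre. Convexity along rays from $v$ now gives

$$\Phi(x,u,t)\ge\kappa\,(|u-v|/\varepsilon-2)\quad\text{for all }u .$$

By (2), the upper limit of the mean of $|u^*-v|$ over $I_k$ is at most $2\varepsilon$. Hence $\operatorname{osc}_{I_k}u^*\to0$. ∎

Our main result is the converse. Its proof uses a partition of $[0,T]$ adapted to the competing trajectory.

**Lemma.** *Let $\rho\ge0$ be continuous on $[0,T]$, with $\rho(0)=\rho(T)=0$. There is a closed set $N\subset[0,T]$ which contains all zeros of $\rho$, whose other points are isolated, and such that every component $I=(\tau,\tau')$ of $[0,T]\setminus N$ satisfies*

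$$\rho(\tau)\le|I|,\qquad\rho(\tau')\le|I|,\qquad \rho(t)\ge\min\{t-\tau,\tau'-t\}\quad(t\in I).\tag{3}$$

**Proof.** Fix $\varepsilon>0$. Choose $\tau_1,\tau_2,\dots$ successively, so that $\tau_k$ minimizes $\rho$ on the compact set

$$\{t\in[0,T]:\ |t-\tau_i|\ge\rho(t)+\varepsilon\ \text{ for all } i<k\}.$$

The points are $\varepsilon$-separated, so the process ends with a finite set $N_\varepsilon$. The values $\rho(\tau_k)$ do not decrease. Hence

$$|\tau-\tau'|\ge\max\{\rho(\tau),\rho(\tau')\}\quad\text{for distinct }\tau,\tau'\in N_\varepsilon,\qquad \operatorname{dist}(t,N_\varepsilon)\le\rho(t)+\varepsilon\quad\text{for all }t.$$

Let $N$ be a Hausdorff limit of the sets $N_\varepsilon$ along a sequence $\varepsilon\to0$. Both inequalities hold for $N$ with $\varepsilon=0$, and they give all the assertions. ∎

We shall take for $\rho$ a positive power of $|h|$, where $h=x-x^*$. Then $x=x^*$ and $u=u^*$ almost everywhere on $N$, so only the intervals $I$ need attention. If $u\ne u^*$, there is at least one such interval.

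A **modulus** is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. A bounded nonnegative function on $(0,\infty)$ that tends to zero at $0$ is strictly majorized by a concave modulus.

**Theorem 2.** *Let $u^*\in L_1$ be flat at finite slopes. Then $u^*$ is the unique solution, for its own boundary values, of a problem with a continuous integrand $F$. Moreover, $F$ can be taken infinitely differentiable in $u$, with $F_{uu}$ positive definite, and with $F(x,u,t)/|u|\to\infty$ uniformly in $x,t$ as $|u|\to\infty$.*

**Proof.** We first choose the integrand along $x^*$. For fixed $j$,

$$\sup\Big\{\frac1{|I|}\int_I(|u^*|-k)_+\,dt:\ |u^*_I|\le j\Big\}\to0\qquad(k\to\infty).$$

Indeed, for $k\ge j$ the mean in question is at most $\operatorname{osc}_Iu^*$, which is uniformly small if $|I|\le\delta$ and $\delta$ is small. For $|I|>\delta$ the mean is at most $\delta^{-1}\int_0^T(|u^*|-k)_+dt$. Choose $k_j\ge j$ so that the supremum does not exceed $2^{-j}$.

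Let $\chi$ be a smooth convex function with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Then $(s-1)_+\le\chi(s)\le s_+$. Put

$$g(u)=\sqrt{1+|u|^2}+\sum_{j\ge1}\chi(|u|-k_j).$$

This function is smooth and superlinear, and its Hessian is positive definite. Each summand is $1$-Lipschitz. Hence, for every positive integer $J\ge|u^*_I|$,

$$\Delta(I):=\frac1{|I|}\int_Ig(u^*)\,dt-g(u^*_I)\le(J+1)\operatorname{osc}_Iu^*+2^{-J}.$$

In particular $A=\int_0^Tg(u^*)\,dt$ is finite and positive, and $\Delta(I)\le A/|I|$. It follows that for fixed $B$ the quantity

$$d(B,r)=\sup\{\Delta(I)+2|I|\,|g'(u^*_I)|:\ |I|\le r,\ |u^*_I|\le B\}$$

(with $\sup\emptyset=0$) is bounded in $r$ and tends to zero as $r\to0$.

Next we let the bound $B$ grow slowly as $r\to0$. Choose $r_j\downarrow0$ with $d(5j+2T,r_j)\le1/j$. Let $M_0=j$ on $(r_{j+1},r_j]$ and $M_0=1$ on $(r_1,\infty)$, and put

$$M(s)=\inf_{r>0}M_0(r)\max\{1,\sqrt{r/s}\,\}.$$

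Then $1\le M\le M_0$ and $M(0+)=\infty$. Also $M(s)$ does not increase and $\sqrt s\,M(s)$ does not decrease, so $M$ is continuous. The function $\eta(r)=d(5M(r)+2T,r)$ is bounded and tends to zero at $0$. Choose a modulus $\omega$ with

$$\omega(r/4)>2\eta(r)\qquad(0<r\le T).\tag{4}$$

Finally, define $q(r)>0$ and $K(s)$ by

$$q(r)^2=r^2+5rM(r)+\sup_{|I|\le r}\int_I|u^*|\,dt,\qquad K(q(r))=2A/r .$$

Since $q$ is an increasing homeomorphism of $(0,\infty)$, the function $K$ is continuous and decreasing. The integrand is

$$F(x,u,t)=g(u)+\omega(\rho)+K(\rho)\,\chi\big(|u|-M(\rho)\big),\qquad\rho=|x-x^*(t)|^{1/2},$$

with the last term equal to zero when $\rho=0$. Because $M(0+)=\infty$, this term vanishes near every point $(x^*(t),u,t)$. Thus $F$ has the stated properties, and $f(u^*)=A$.

Suppose that $u\ne u^*$ gives the same boundary values and that $f(u)\le A$. Apply the lemma to $\rho=|h|^{1/2}$, and let $I=(\tau,\tau')$ be a complementary interval of length $R$. By (3),

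$$\int_IM(\rho)\,dt\le2\int_0^{R/2}M(R)\sqrt{R/s}\,ds\le3RM(R).$$

Put $e=\chi(|u|-M(\rho))$ on $I$. Since $|u|\le M(\rho)+1+e$, every subinterval $I'\subset I$ satisfies

$$\int_{I'}e\,dt\le R\quad\Longrightarrow\quad\int_{I'}|u|\,dt\le5RM(R).\tag{5}$$

If $\int_Ie\,dt\ge R$, choose $I'=(\tau,t_1)$ with $\int_{I'}e\,dt=R$. From $|h(\tau)|\le R^2$ and (5) we get $\rho\le q(R)$ on $I'$. Then $f(u)\ge K(q(R))R=2A$, which is impossible.

So (5) applies to $I$ itself, and $|u_I|\le5M(R)$. By (3),

$$|u_I-u^*_I|=|h(\tau')-h(\tau)|/R\le2R.\tag{6}$$

Thus $|u^*_I|\le5M(R)+2T$. Jensen's inequality and the definition of $\eta$ give

$$\frac1R\int_Ig(u)\,dt\ge g(u_I)\ge g(u^*_I)-2R|g'(u^*_I)|\ge\frac1R\int_Ig(u^*)\,dt-\eta(R).$$

On the middle half of $I$ we have $\rho\ge R/4$. Hence, by (4),

$$\int_I\omega(\rho)\,dt>R\,\eta(R).\tag{7}$$

Therefore $\int_IF(x,u,t)\,dt>\int_Ig(u^*)\,dt$. Summing over $I$, we obtain $f(u)>A$, a contradiction. ∎

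For $m=1$ and smooth $F$ with $F_{uu}>0$, Tonelli's partial regularity theorem says that a solution is continuous as a map into $[-\infty,\infty]$. Versions of it are known under Lipschitz conditions on $F$ [3, 4] and under a Hölder condition [5]. Gratwick and Preiss [6] showed that it fails for continuous $F$. The idea of penalizing the distance to a prescribed graph is used in their example.

Gratwick [7] constructed a nowhere locally Lipschitz minimizer. He also found necessary conditions in terms of approximate continuity of the derivative and equality of the one-sided derivatives. Theorem 1, which rests on the classical comparison with a chord, is a uniform condition of the same kind. The uniformity matters: a sequence of continuous spikes of height one, accumulating with density zero at one point, has an everywhere differentiable primitive and is approximately continuous, but Theorem 1 excludes it. Theorem 2 shows that no further necessary condition exists in this class of problems.

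We return to constraint (1). Here the dependence of the integrand on $u$ may be prescribed in advance.

**Theorem 3.** *Let $m=1$, let $F$ be strictly convex in $u$, and let $u^*$ satisfy (1) and the boundary conditions. There exists a continuous $V(x,t)$ for which $u^*$ solves the problem with integrand $F+V$ and constraint (1) if and only if $u^*\in VMO$. In that case $V$ can be chosen so that the solution is unique and every minimizing sequence converges to it in $L_2$.*

**Proof.** Necessity follows from Theorem 1.

Let $u^*\in VMO$. All admissible triples $(x,u,t)$ lie in a compact box, on which $F$ has a concave modulus of continuity $\sigma$. For an admissible $u\ne u^*$ apply the lemma to $\rho=|h|^{1/2}$. On a complementary interval $I=(\tau,\tau')$ of length $R$ put $g(v)=F(x^*(\tau),v,\tau)$. For $t\in I$ the points $(x(t),t)$ and $(x^*(t),t)$ lie within $CR$ of $(x^*(\tau),\tau)$, where $C\ge2$ depends only on $a,b,T$. By Jensen's inequality and (6),

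$$\frac1R\int_IF(x,u,t)\,dt\ge g(u^*_I)-2\sigma(CR),$$

$$\frac1R\int_IF(x^*,u^*,t)\,dt\le g(u^*_I)+\sigma(CR)+\sigma(\operatorname{osc}_Iu^*).$$

Put $\eta(r)=3\sigma(Cr)+\sigma(\sup_{|I|\le r}\operatorname{osc}_Iu^*)$. This function does not depend on $u$ and tends to zero at $0$. Choose $\omega$ by (4), and let $V=\omega(|x-x^*(t)|^{1/2})$. By (7), $u^*$ is the unique solution.

The last assertion is standard. By weak compactness, weak lower semicontinuity and uniqueness, a minimizing sequence $u_k$ converges weakly to $u^*$. Then $x_k\to x^*$ uniformly, so $\Psi(u_k)\to\Psi(u^*)$, where $\Psi(u)=\int_0^TF(x^*,u,t)\,dt$. Convexity and weak lower semicontinuity of $\Psi$ give

$$\Psi(u_k)+\Psi(u^*)-2\Psi\big((u_k+u^*)/2\big)\to0 .$$

The integrand of this expression is nonnegative. By strict convexity and compactness, it is bounded away from zero where $|u_k-u^*|\ge\varepsilon$. Hence the bounded sequence $u_k$ converges to $u^*$ in measure, and so in $L_2$. ∎

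Thus, if differentiability in $x$ is removed from Theorem 9 of [1], the exact substitute for continuity of the solution is $VMO$, even for well-posed problems. The next theorem shows how large the resulting singular sets can be.

**Theorem 4.** *Let $m=1$, and let $E\subset(0,T)$ have measure zero.*

a) *There is a problem with integrand $u^2+V(x,t)$, $V$ continuous, and constraint $|u|\le1$, whose unique optimal trajectory has upper derivative $1$ and lower derivative $-1$, on each side, at every point of $E$.*

b) *There is an unconstrained problem, with $F$ as in Theorem 2, for which the same holds with $+\infty$ and $-\infty$.*

**Proof.** Let $\mathcal M$ be the Hardy–Littlewood maximal operator on the line. We use the theorem of Coifman and Rochberg [8]: for every nonzero integrable $w$ and every interval $I$ one has $\operatorname{osc}_I\ln\mathcal Mw\le C$, with an absolute constant $C$.

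Take a sequence of open intervals of finite total length that covers each point of $E$ infinitely often. Discard finitely many of them and group the rest into consecutive finite blocks, with unions $G_j$. This can be done so that $|G_j|$ tends to zero as fast as we please. Choose continuous compactly supported $w_j$ with $1_{G_j}\le w_j\le1$ and $\int w_j\le2|G_j|$, and put

$$\varphi_j=(1+2^{-j}\ln\mathcal Mw_j)_+ .$$

Since $w_j$ is uniformly continuous, so is $\mathcal Mw_j$, and $\varphi_j$ is continuous. Further, $0\le\varphi_j\le1$, $\varphi_j=1$ on $G_j$, and $\operatorname{osc}_I\varphi_j\le2^{1-j}C$. By the weak type inequality for $\mathcal M$, we have $\int\varphi_j\le2^{-j}$ if $|G_j|$ is small enough. Hence $\varphi=\sum\varphi_j$ belongs to $VMO$, and $\varphi(s)\to\infty$ as $s\to t\in E$.

Let $\psi$ be $1$-Lipschitz and $u^*=\psi(\varphi)$. Then $u^*\in VMO$, and $|u^*_I-\psi(\varphi_I)|\le\operatorname{osc}_I\varphi$. When $I=(t,t+r)$ or $I=(t-r,t)$ shrinks to $t\in E$, the mean $\varphi_I$ varies continuously and tends to infinity. So the upper and lower limits of $u^*_I$ are those of $\psi$ at $+\infty$.

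For a) take $\psi(s)=\sin s$ and apply Theorem 3. For b) take $\psi(s)=\sqrt{1+s}\,\sin\sqrt{1+s}$, $s\ge0$, and apply Theorem 2. ∎

In [6] the points of nondifferentiability form a residual set containing a prescribed sequence. Theorem 4 replaces the sequence by an arbitrary null set, which is the limit allowed by Lebesgue's differentiation theorem. The existence of $VMO$ functions such as $\varphi$ is familiar in harmonic analysis (cf. [9]).

The lemma also gives an exact answer for Hölder potentials.

**Theorem 5.** *Let $0<\alpha\le1$ and $\beta=\alpha/(2-\alpha)$. A function $u^*$ solves an unconstrained problem with integrand $|u|^2+V(x,t)$, for some continuous $V$ and some $C$ with $|V(x,t)-V(y,t)|\le C|x-y|^\alpha$, if and only if $u^*$ coincides almost everywhere with a function that is Hölder of order $\beta$ on $[0,T]$.*

**Proof.** Let $u^*$ be a solution, let $|I|=R$, and let $s^2$ be the mean of $|u^*-u^*_I|^2$ over $I$. The chord of $x^*$ over $I$ stays within $Rs$ of $x^*$. Comparison with it gives $Rs^2\le CR(Rs)^\alpha$, so that $s\le C'R^\beta$. By Campanato's theorem [10], this bound for all $I$ implies Hölder continuity of order $\beta$.

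Conversely, let $|u^*(t)-u^*(t')|\le H|t-t'|^\beta$. Put $V=C|x-x^*(t)|^\alpha$ with $C>32(H^2+2H)$. For a competitor $u\ne u^*$ in $L_2$, apply the lemma to $\rho=|h|^{1/(1+\beta)}$. Since $\alpha(1+\beta)=2\beta$,

$$f(u)-f(u^*)=\int_0^TD\,dt,\qquad D=2(u^*,h')+|h'|^2+C\rho^{2\beta}.$$

On a complementary interval $I=(\tau,\tau')$ of length $R$,

$$\int_I(u^*,h')\,dt=(u^*,h)\Big|_\tau^{\tau'}+\int_I(u^*-u^*(\tau),h')\,dt-\big(u^*(\tau')-u^*(\tau),h(\tau')\big).$$

Here $2(u^*-u^*(\tau),h')+|h'|^2\ge-H^2R^{2\beta}$. By (3), $|h(\tau')|\le R^{1+\beta}$ and $\int_I\rho^{2\beta}dt\ge R^{1+2\beta}/32$. Hence

$$\int_ID\,dt\ge2(u^*,h)\Big|_\tau^{\tau'}+\Big(\frac C{32}-H^2-2H\Big)R^{1+2\beta}.$$

In a component of $\{h\ne0\}$ the points of $N$ can accumulate only at the ends, where $h=0$. The boundary terms therefore telescope to zero, and the integral of $D$ over the component is positive. Since $D=0$ almost everywhere on $\{h=0\}$, we get $f(u)>f(u^*)$. ∎

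The exponent $\alpha/(2-\alpha)$ and its sharpness are known, also for multiple integrals, from Phillips [11] and Giaquinta and Giusti [12]. What Theorem 5 adds is that every function of this class occurs.

We finish with multiple integrals, where no convexity is required. Let $\Omega\subset R^n$ be bounded and open, and let $1\le p<\infty$. Let $F(u,t)$ be continuous in the $m\times n$ matrix $u$ and measurable in $t\in\Omega$, with

$$|u|^p-\Lambda\le F(u,t)\le\Lambda(1+|u|^p).\tag{8}$$

For a Lipschitz map $x^*:\Omega\to R^m$ and for $h\in W_0^{1,p}(\Omega;R^m)$, extended by zero, put

$$\Gamma(h)=\int_\Omega\big[F(\nabla x^*+\nabla h,t)-F(\nabla x^*,t)\big]\,dt .$$

We call $x^*$ an **almost minimizer** with modulus $\eta$ if $\Gamma(h)\ge-\eta(r)|B|$ whenever $h$ vanishes outside a ball $B\subset R^n$ of radius $r$. This is an additive form of Anzellotti's notion [13], imposed up to the boundary.

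**Theorem 6.** *Under condition (8), a Lipschitz map $x^*$ is an almost minimizer if and only if it minimizes*

$$\int_\Omega[F(\nabla x,t)+V(x,t)]\,dt$$

*on $x^*+W_0^{1,p}$ for some uniformly continuous $V$. The potential can be chosen so that the minimizer is unique. If $m=1$ and $\eta(r)=C_0r^\lambda$ with $\lambda>0$, one can take $V=C|x-x^*(t)|^\nu$ with $\nu=\lambda/(2n+2\lambda+1)$.*

**Proof.** The positive constants $c,C$ below do not depend on $h$. Put $S=S(h)=\{h\ne0\}$ and $d\mu=d\mu_h=(1+|\nabla h|^p)1_S\,dt$. The integrand of $\Gamma(h)$ vanishes almost everywhere outside $S$. By (8), its absolute value is at most $C(1+|\nabla h|^p)$, and

$$\Gamma(h)\ge c\mu_h(\Omega)-C|S(h)|.\tag{9}$$

Suppose first that $x^*$ is a minimizer with potential $V$. Being uniformly continuous, $V$ has a concave modulus $\omega$ in $x$. Let $h$ vanish outside a ball $B$ of radius $r$, with $\Gamma(h)<0$. By (9) and Poincaré's inequality, $\int_B|h|\le Cr|B|$. Hence $\Gamma(h)\ge-\int\omega(|h|)\ge-\omega(Cr)|B|$, and $x^*$ is an almost minimizer.

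Now let $x^*$ be an almost minimizer. Denote by $\gamma(y)$ the least nonnegative number such that $\Gamma(h)\ge-\gamma(y)|S(h)|$ whenever $|h|\le y$. By (9), $\gamma\le C$. We claim that for every integer $k\ge2$

$$\gamma(y)\le C\big(k^{-1}+k^{2n}\eta(k^2y)\big).\tag{10}$$

Let $|h|\le y$ and $\Gamma(h)<0$, so that $\mu(\Omega)\le C|S|$. Put $\theta=k^{-2n}$ and $r=k^2y$. We shall find finitely many disjoint balls $B_j$, of radii $r_j\le r$, such that

$$|S\cap B_j|\ge\theta|B_j|,\qquad\int_{B_j}|h|^p\le C(r_j/k^2)^p\mu(B_j),\qquad\sum_j|S\cap\tfrac12B_j|\ge c|S|.\tag{11}$$

Let $S_1$ consist of those density points of $S$ at which the proportion of $S$ in a concentric ball falls to $\theta$ at some radius not exceeding $r$. Let $S_2$ consist of the other density points.

If $|S_1|\ge|S|/2$, take around each point of $S_1$ the smallest ball $B$ with $|S\cap B|=\theta|B|$. Then $|S\cap\frac12B|\ge2^{-n}|S\cap B|$, so Besicovitch's covering theorem gives a finite disjoint family with the third property in (11). The second property follows from the Sobolev–Poincaré inequality $\|h\|_{L_p(B)}\le C|S\cap B|^{1/n}\|\nabla h\|_{L_p(B)}$, valid when $|S\cap B|\le|B|/2$.

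If $|S_2|\ge|S|/2$, take balls of radius $r$ centred at a maximal $r/2$-separated subset of $S_2$. The halved balls cover $S_2$. The balls themselves split into a bounded number of disjoint families, and one of these has the third property. The first property holds by the definition of $S_2$, and the second because $|h|\le r/k^2$. This proves (11).

Divide $B_j\setminus\frac12B_j$ into $k$ concentric shells of equal width, and choose one of $\mu$-measure at most $\mu(B_j)/k$. Take a Lipschitz function $\zeta$ with $0\le\zeta\le1$ that equals $1$ outside the chosen shells, vanishes on their middle spheres, and satisfies $|\nabla\zeta|\le4k/r_j$ in $B_j$. By (11),

$$|\Gamma(\zeta h)-\Gamma(h)|\le C\sum_j\Big(\frac{\mu(B_j)}k+\frac{k^p}{r_j^p}\int_{B_j}|h|^p\Big)\le\frac Ck|S| .$$

The middle spheres cut $\zeta h$ into pieces, over which $\Gamma$ is additive. By almost minimality, the inner pieces contribute at least $-\eta(r)\sum|B_j|\ge-\eta(r)|S|/\theta$. The outer piece is bounded by $y$ and vanishes on every $\frac12B_j$, so it contributes at least $-\gamma(y)(1-c)|S|$. Thus

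$$\gamma(y)\le(1-c)\gamma(y)+C/k+\eta(r)/\theta ,$$

which proves (10). In particular $\gamma(0+)=0$.

Suppose $m=1$ and $\eta(r)=C_0r^\lambda$. Taking $k$ of order $y^{-\nu}$ for small $y$, we get $\gamma(y)\le Cy^\nu$. For integers $i$ put $h_i=\operatorname{sign}h\cdot(\min\{|h|,2^{i+1}\}-2^i)_+$. Then

$$\Gamma(h)=\sum_i\Gamma(h_i)\ge-C\sum_i2^{i\nu}\big|\{|h|>2^i\}\big|\ge-C'\int_\Omega|h|^\nu ,$$

which gives the last assertion of the theorem.

In the general case we use overlapping layers. If $|h|\le y$ and $\gamma(y)\le\delta\le1$, a convex combination of (9) with the definition of $\gamma$ gives

$$\Gamma(h)\ge\delta\big(c\mu_h(\Omega)-C|S(h)|\big).\tag{12}$$

For $\delta=1$ this holds for all $h$. Let $L$ be a large integer, and put $n_i=2^iL$. Choose $y_i\downarrow0$, $i\ge1$, with $\gamma(y_i)\le2^{-i}$ and $y_i\ge2^{n_i}y_{i+1}$.

For a given $h$, the pigeonhole principle yields $s_i\in[y_{i+1},y_i/2]$ such that

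$$\mu(A_i)\le\mu\{y_{i+1}<|h|\le y_i\}/n_i,\qquad A_i=\{s_i<|h|\le2s_i\}.$$

The rest of $S$ splits into $P_0=\{|h|>2s_1\}$ and $P_i=\{2s_{i+1}<|h|\le s_i\}$, $i\ge1$. The last inequality gives $\mu(A_i)\le2\mu(P_{i-1}\cup P_i)/n_i$.

Put $v_0=h$, $v_i=\min\{1,(2-|h|/s_i)_+\}\,h$ for $i\ge1$, and $h_i=v_i-v_{i+1}$. Then $h_i=h$ on $P_i$, $h_i=0$ outside $A_i\cup P_i\cup A_{i+1}$ (with $A_0=\emptyset$), and $|\nabla h_i|\le6|\nabla h|$. Moreover $S(h_i)\subset\{|h|>y_{i+2}\}$, and $|h_i|\le y_i$ for $i\ge1$. Applying (12) to $h_i$ with $\delta=2^{-i}$, we find

$$\Gamma(h)\ge\sum_{i\ge0}\Gamma(h_i)-C\sum_{i\ge1}\mu(A_i)\ge\sum_{i\ge0}2^{-i}\Big[\Big(c-\frac CL\Big)\mu(P_i)-C\big|\{|h|>y_{i+2}\}\big|\Big].$$

The constants do not depend on $L$, so we may fix $L>C/c$. Then

$$\Gamma(h)\ge-\int_\Omega W(|h|)\,dt,\qquad W(y)=C\sum_{i:\ y_{i+2}<y}2^{-i}.$$

The function $W$ is bounded, does not depend on $h$, and tends to zero at $0$. It remains to take $V=\omega(|x-x^*(t)|)$, where $\omega$ is a concave modulus with $\omega>W$ on $(0,\infty)$. ∎

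That minimizers with a continuous potential are almost minimizers is well known, and is one of the usual reasons for studying the latter. The choice of a good shell or layer by averaging is De Giorgi's device. We know of no earlier statement of the converse proved here.
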